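# Fair Aggregators and Strategic Users in Energy Markets: Bidding Games and a Transition at Proportional Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**—An $\alpha$-fair aggregator needs the utility functions of its users, and the users have reasons to misstate them. This paper lets users with concave utilities submit quadratic bids to aggregators that pass through a smooth convex market price. We ask what remains of fair aggregation in pure equilibrium.

The answer changes abruptly at proportional fairness. For $\alpha=1$, every equilibrium splits the purchase equally among the served users, and the aggregator keeps its market power. For $\alpha>1$, no aggregator serves more than $1+\alpha/(2\alpha-2)$ users in equilibrium. For $\alpha=0$, and for $1/2\le\alpha<1$ when the aggregator's optimum is unique, it has the market power of only a bounded number of users, provided no bid cap binds. With identical users, a linear price and $0<\alpha\le1$, surplus in symmetric equilibrium increases with $\alpha$, and aggregation harms the users exactly when $\alpha<2/3$.

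## I. Introduction

Aggregators allow small users to trade in a wholesale electricity market as a single buyer. Li, Motoki and Zhang [1], [2] proposed that an aggregator choose its purchase, and divide it, by maximizing an $\alpha$-fair function [3] of its users' surpluses. In [1] they studied the game among several such aggregators. In their simulations the average surplus is highest under social welfare ($\alpha=0$) and declines as $\alpha$ grows.

The aggregator in this model knows every utility function. Recent work on fair virtual power plants makes a similar assumption [4], and [2] lists unknown utilities as an open direction. The assumption matters because an aggregator holds the price down by rationing, so that each served user would like more energy at the price it pays. We therefore ask: *if users can misreport, which values of $\alpha$ let an aggregator keep its market power, and what does it then allocate?*

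The closest earlier work concerns distortion games in bargaining. Crawford and Varian [5] showed that Nash bargainers gain by reporting linear utilities, and we adapt this idea. Sobel [6] and Kıbrıs [7] obtained constrained Walrasian and Lindahl allocations as equilibrium outcomes for whole classes of bargaining rules. Here the quantity to be divided and its price both depend on the reports, and there are no side payments. The outcome turns out to depend sharply on the rule.

Two of our cases have familiar relatives. The case $\alpha=0$ resembles supply function competition [8]. The equal split at $\alpha=1$ recalls cartels without transfers [9], and its size follows the minimum-peak rule, one of Moulin's strategy-proof rules [10]. Strategic reports have also been studied in group purchasing with quantity discounts [11] and for a welfare-maximizing demand response aggregator [12]. We know of no earlier analysis of how they interact with $\alpha$ at a pass-through price.

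### A. Summary of Results and Contributions

We measure market power by an *effective size* $\Gamma$. It equals $1$ for users who trade on their own, and $n$ for a fully informed social welfare aggregator that serves $n$ users. For heterogeneous users, quadratic bids and a smooth convex price, we prove the following.

- At $\alpha=1$, the $n$ served users consume equally and $\Gamma\ge n$. Given the rivals' purchases, the outcome is unique, and an equilibrium exists if bids are capped.
- For $\alpha>1$, once more than $1+\alpha/(2\alpha-2)$ users are served, one of them can always obtain the same energy at a lower price.
- For $\alpha=0$, and for $1/2\le\alpha<1$ with a unique optimum, $\Gamma\le\max\{1,\alpha/(2-2\alpha)\}$ if no bid is at the cap. This bound does not depend on the number of users.

For $N$ identical users per aggregator, a linear price and $0<\alpha\le1$, symmetric equilibria have exactly $\Gamma=\alpha N/(\alpha+2(1-\alpha)(N-1))$.

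One formula explains the three regimes. Under linear bids $b_kx$ and price $p$, user $k$'s share is proportional to $(b_k-p)^{(1-\alpha)/\alpha}$. Starting from equal bids, a user who bids less lowers the price for everyone. It pays with a smaller share if $\alpha<1$, keeps its share if $\alpha=1$, and receives a larger share if $\alpha>1$.

Section II defines the game. Section III states and proves the results, none of which uses the existence theorem of [1]. Section IV gives an example, and Section V concludes.

### B. Limitations

We consider pure strategies and quadratic bids, and rivals do not observe the bids made to an aggregator. The analysis of $\alpha<1$ is not complete. The bound on $\Gamma$ for heterogeneous users does not cover $0<\alpha<1/2$, nor, for positive $\alpha$, equilibria at which the aggregator is tied between several allocations. For $\alpha<1$ we construct approximate equilibria in every market, but exact ones only under the hypotheses of Theorems 3(c) and 5(b).

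## II. Problem Formulation and Preliminaries

There are $M$ aggregators. Aggregator $j$ has $N_j$ users and buys $y_j$, and the price is $p(Y)$ with $Y=\sum_jy_j$. A user $i$ who consumes $x_i$ has true surplus $U_i(x_i)-p(Y)x_i$. When discussing one aggregator we drop $j$, let $z$ be its rivals' total purchase, and write $y=\sum_kx_k$ and $P(y)=p(z+y)$.

### A. Allocation from Reported Utilities

User $k$ bids $V_k(x)=b_kx-a_kx^2$, where $a_k\ge0$ and $0\le b_k\le B$ are real numbers. The cap $B$ may be infinite. A bid is *flat* if $a_k=0$. The reported average margin, marginal surplus and surplus are

$$\ell_k=b_k-a_kx_k-P(y),\qquad m_k=\ell_k-a_kx_k,\qquad \hat s_k=x_k\ell_k. \tag{1}$$

A bid is *admitted* if $b_k>P(0)$. Other bidders cannot have positive reported surplus, so they receive nothing and are left out of the objective. The aggregator solves the problem of [1] with bids in place of utilities:

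$$\max_{\mathbf x\ge0}\ \Phi_\alpha(\hat{\mathbf s})\quad\text{s.t.}\quad \hat{\mathbf s}\ge0. \tag{2}$$

Here $\Phi_\alpha=\sum_k\varphi(\hat s_k)$, with $\varphi(s)=s^{1-\alpha}/(1-\alpha)$ for $\alpha\ne1$ and $\varphi=\log$ for $\alpha=1$, while $\Phi_\infty=\min_k\hat s_k$. The set of *served* users is $S=\{k:x_k>0\}$.

### B. Game Between Users and Aggregators

**Definition 1.** Given $z$, an *internal equilibrium* consists of bids and a solution of (2) such that no user has another bid under which every solution of (2) gives it a higher true surplus. It is *untied* if the solution of (2) is unique. A *market equilibrium* consists of an internal equilibrium for each aggregator, given the purchases of the others.

For an example of manipulation, take $\alpha=\infty$, $P(y)=y$ and two flat bids equal to $2$. Each user receives $1/2$ at price $1$. If the first user bids $11/8$ instead, it still receives $1/2$, the second receives $1/4$, and the price falls to $3/4$. Both allocations can be checked with (7) below.

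### C. Benchmarks: Price Taking and No Aggregation

The true *markdown* of user $i$ is $\delta_i=U_i'(x_i)-P(y)$. When $y>0$, the aggregator's *effective size* is

$$\Gamma=\frac{\sum_{i\in S}\delta_i}{yP'(y)}. \tag{3}$$

Users who trade on their own play a Cournot game. They have $\delta_i=x_iP'(y)$, so $\Gamma=1$. A fully informed aggregator with $\alpha=0$ sets $\delta_i=yP'(y)$, so $\Gamma=|S|$.

A *competitive allocation* $\mathbf x^\circ$ maximizes the system welfare $W=\sum_iU_i(x_i)-\int_0^Yp$. Let $Y^\circ$ be its total and $p^\circ=p(Y^\circ)$. If all served users in the market have $\delta_i\ge0$, then $Y\le Y^\circ$. Indeed, otherwise some user has $x_i>x_i^\circ$, and then $U_i'(x_i)\le p^\circ<p(Y)$.

## III. Nash Equilibria of the Bidding Game

The following holds throughout.

**Assumption 1 (Utilities, Price and Cap).**

a) Each $U_i$ is concave and continuously differentiable on $[0,\infty)$, with $U_i(0)=0$ and $U_i'(0)\le B$.

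b) The price $p$ is nonnegative, convex and twice continuously differentiable, with $p'>0$.

Let $I=\{i:U_i'(0)>P(0)\}$ be the set of an aggregator's users who can gain from trade.

**Theorem 1 ($\alpha=1$).**

(a) Let $n=|I|$, and for $i\in I$ let $q_i$ maximize $\pi_i(q)=U_i(q)-qP(nq)$. In every internal equilibrium, each user in $I$ consumes $\min_{i\in I}q_i$ and the others consume nothing. Hence $\Gamma\ge n$ if $n\ge1$. An internal equilibrium exists if $B<\infty$.

(b) Suppose all aggregators have $\alpha=1$, $B<\infty$, and every user has $U_i'(0)>p^\circ$. Then a market equilibrium exists and its allocation is unique. Each user of aggregator $j$ consumes $y_j/N_j$, where

$$\min_i U_{ji}'(y_j/N_j)=p(Y)+y_jp'(Y). \tag{4}$$

**Theorem 2 ($1<\alpha\le\infty$).** Let $n_\alpha=1+\alpha/(2\alpha-2)$, with $n_\infty=3/2$. Whenever more than $n_\alpha$ bids are admitted, some served user can obtain the same consumption at a strictly lower price. Every internal equilibrium has $S=I$, so none exists if $|I|>n_\alpha$.

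**Theorem 3 ($0\le\alpha<1$).**

(a) Consider an internal equilibrium with no bid at the cap. Suppose that $\alpha=0$, or that $1/2\le\alpha<1$ and the equilibrium is untied. Then $\delta_i\ge0$ on $S$, $\delta_i\le0$ off $S$, and

$$\sum_{i\in S}\delta_i\le\kappa_\alpha\,yP'(y),\qquad \kappa_\alpha=\max\Big\{1,\frac{\alpha}{2(1-\alpha)}\Big\}. \tag{5}$$

(b) Let $B=\infty$ and let every aggregator have some $\alpha_j\in[0,1)$. Let $\mathbf x$ be a Cournot equilibrium of the market without aggregators. For every $\varepsilon>0$, there are bids under which $\mathbf x$ solves each aggregator's problem and no user can gain more than $\varepsilon$.

(c) Let $B=\infty$, $p(Y)=cY$ and all $\alpha_j=1/2$. Suppose $\mathbf x>0$ satisfies $U_{ji}'(x_{ji})=cY+cx_{ji}N_j/(2N_j-1)$, and that consumptions within each aggregator differ by a factor of at most $3$. Then $\mathbf x$ is the allocation of an untied market equilibrium.

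By part (a), efficiency is controlled by the share of the largest *user*, however few aggregators there are.

**Corollary 4.** Let $p(Y)=cY$ and $Y^\circ>0$. Consider a market equilibrium in which every aggregator satisfies the hypotheses of Theorem 3(a). Put $\kappa=\max_j\kappa_{\alpha_j}$ and $\omega=\max_ix_i^\circ/Y^\circ$. Then

$$W(\mathbf x)\ge(1-2\kappa\omega)W(\mathbf x^\circ),\qquad (1-\sqrt{2\kappa\omega})\,p^\circ\le p(Y)\le p^\circ.$$

**Theorem 5 (Identical Users).** Let $p(Y)=cY$ and $B=\infty$. Suppose all aggregators have the same $\alpha$ and $N\ge2$ users, and all users have the same utility $U$, with $U'(0)>0$. For $0<\alpha\le1$, define $\gamma$ and $q_\alpha$ by

$$\gamma=\frac{\alpha N}{\alpha+2(1-\alpha)(N-1)},\qquad U'(q_\alpha)=c(MN+\gamma)q_\alpha. \tag{6}$$

(a) For $0<\alpha\le1$, in any market equilibrium where all users bid and consume alike, each consumes $q_\alpha$, and $\Gamma=\gamma$.

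(b) Such an equilibrium exists, and is untied, if $0<\alpha\le2/3$ or $\alpha=1$. The same holds for $2/3<\alpha<1$ if $U(x)+\mu x^2/2$ is concave for some $\mu\ge cN\gamma$.

(c) The surplus at $q_\alpha$ is strictly increasing on $0<\alpha\le1$. It equals the surplus without aggregators at $\alpha=2/3$, and the surplus with fully informed aggregators at $\alpha=1$.

(d) If $\alpha>1+1/(2N-3)$, there is no market equilibrium.

Since $\gamma\to\alpha/(2-2\alpha)$ as $N\to\infty$ for $\alpha<1$, and a one-user aggregator has $\Gamma=1$, the constant in (5) is best possible.

### A. Optimality Conditions and the Effect of a Bid

**Lemma 6.** Let $\alpha>0$ and let some bid be admitted.

(a) Problem (2) has a solution. At any solution, $S=\{k:b_k>P(y)\}\neq\emptyset$. On $S$ we have $\ell_k,m_k>0$ and, for some $\lambda>0$,

$$m_k=\lambda\hat s_k^{\alpha},\qquad \sum_{k\in S}\theta_k=1,\quad\text{where }\theta_k=\frac{P'(y)x_k}{m_k}. \tag{7}$$

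For $\alpha=\infty$, the first condition is replaced by equality of all $\hat s_k$. If the solution is unique, then small changes in the admitted bids leave all solutions close to it.

(b) For $1/2\le\alpha<\infty$, the objective has a negative definite Hessian on the convex set $\Omega_S=\{\mathbf x\in\mathbb R^S:x_k>0,\ \ell_k>0\text{ for }k\in S\}$.

(c) For $\alpha\ge1$, all admitted users are served. The solution is unique, and it is the only point of $\Omega_S$ with all $m_k>0$ that satisfies (7).

*Proof.* (a) Over a large box, maximize the power mean of order $1-\alpha$ of the numbers $\max(\hat s_k,0)$. This function is continuous in $\mathbf x$ and the bids, and its maximum is positive. For $\alpha\ge1$, positivity forces every $\hat s_k>0$. For $\alpha<1$, a served user has $\hat s_k>0$, since otherwise dropping it would lower the price and raise all positive surpluses. The maximizers are therefore exactly the solutions of (2), and the maximum theorem gives the last claim.

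If $\alpha<1$, an unserved user cannot have $b_k>P(y)$. Giving it $\varepsilon$ would gain order $\varepsilon^{1-\alpha}$ and cost $O(\varepsilon)$.

For finite $\alpha$, put $w_k=\hat s_k^{-\alpha}$. Stationarity reads

$$w_km_k=P'(y)\sum_{l\in S}w_lx_l=:\lambda,$$

which is equivalent to (7). For $\alpha=\infty$ all surpluses are equal, since slightly reducing the consumption of a user above the minimum would raise the minimum. The same equations then hold for some multipliers $w_k\ge0$, not all zero, and give (7).

(b) The objective is $\sum_k\psi(g_k)$, where $g_k=\sqrt{x_k\ell_k}$ and $\psi(g)=\varphi(g^2)$. For $\alpha\ge1/2$, $\psi$ is concave and $\psi'>0$. Along a direction $\mathbf v$,

$$\frac{g_k''}{g_k}=-\frac14\Big(\frac{v_k}{x_k}-\frac{\ell_k'}{\ell_k}\Big)^2+\frac{\ell_k''}{2\ell_k}\le0.$$

If the second derivative of the objective vanishes, then $v_k(1/x_k+a_k/\ell_k)=-P'(y)\sum_lv_l/\ell_k$ for every $k$. Each $v_k$ then has the sign of $-\sum_lv_l$, so $\mathbf v=0$.

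(c) For finite $\alpha$ this follows from (a) and (b). For $\alpha=\infty$, each $\log\hat s_k=\log x_k+\log\ell_k$ is concave, as observed in [2]. Thus (7) is sufficient, with $w_k=1/m_k$. The midpoint of two distinct solutions would be a solution with some surplus above the optimal value, contradicting equality of the surpluses. ∎

Put $\rho=(1-\alpha)/\alpha$, with $\rho=-1$ for $\alpha=\infty$.

**Lemma 7.** Suppose (7) holds and the bids on $S$ are flat. Assume either that $\alpha\ge1/2$, or that $\alpha>0$, $P$ is affine and these bids are equal. For $i\in S$, (7) determines $\mathbf x$ locally as a differentiable function of $b_i$. For some $Z>0$,

$$\frac{\partial x_i}{\partial b_i}=Zx_iD_i,\qquad \frac{\partial y}{\partial b_i}=Z\big(\rho x_i+(1-\rho)\theta_iy\big), \tag{8}$$

where $D_i=\theta_i+2\rho(1-\theta_i)+\rho E_i$ and $E_i\ge0$. If $P$ is affine and the bids are equal, then $E_i=0$.

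*Proof.* With flat bids, $m_k=b_k-P(y)$. Condition (7) says that $x_k=Km_k^\rho$ and $P'(y)K\sum_km_k^{\rho-1}=1$ for some $K>0$. Put

$$\sigma=1-\rho,\quad r_k=\frac{x_k}{\theta_k},\quad H=\sum_k\frac{\theta_k}{r_k},\quad \eta=\frac{P''(y)}{P'(y)},\quad L=\sigma H+\eta.$$

Let a dot denote $P'(y)\,\partial/\partial b_i$. Differentiating the two conditions gives

$$\dot x_k=x_k\dot K/K+\rho\theta_k(\mathbf 1_{k=i}-\dot y),\qquad \dot K/K=\sigma\theta_i/r_i-L\dot y.$$

Summing over $k$ gives $G\dot y=\theta_i(\rho+\sigma y/r_i)$, where $G=1+\rho+yL$. Since $y=\sum_k\theta_kr_k$, the Cauchy–Schwarz inequality gives $yH\ge1$, with equality for equal bids. Under either hypothesis $G\ge2$, so the implicit function theorem applies.

Substituting back gives $G\dot x_i=\theta_iD_i$, where

$$\begin{aligned}D_i&=(\rho+\sigma\theta_i)G-\theta_i(\rho+\sigma y/r_i)(\rho+Lr_i)\\&=(\rho+\sigma\theta_i)(1+\rho)-\rho^2\theta_i+\rho L(y-x_i)-\rho\sigma\theta_iy/r_i.\end{aligned}$$

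Using $\theta_iy/r_i=(y-x_i)\theta_i/r_i+\theta_i^2$, this takes the stated form with

$$E_i=\eta(y-x_i)+\sigma\Big[\sum_{k\ne i}\theta_kr_k\sum_{k\ne i}\frac{\theta_k}{r_k}-(1-\theta_i)^2\Big].$$

The bracket is nonnegative by Cauchy–Schwarz and vanishes for equal bids. Take $Z=\theta_i/(Gx_iP'(y))$. ∎

**Lemma 8.** Let $\alpha\ge1$, $|S|\ge2$, $i\in S$ and $A=b_i-a_ix_i$. Suppose that $a_i>0$, or that some flat bid $b\le A$ would give user $i$ more than $x_i$. Then some flat bid $\tilde b<A$ gives it exactly $x_i$ at a strictly lower price.

*Proof.* Suppose $a_i>0$, and replace the bid by the flat bid $A$. At $\mathbf x$ the reported surpluses are unchanged but $m_i$ is larger. Thus (7) fails, and the new solution has a higher value than $\mathbf x$. Since $A\xi\le V_i(\xi)$ on $[0,x_i]$, this solution gives user $i$ more than $x_i$. So the second hypothesis holds in both cases.

The consumption of user $i$ is continuous in its flat bid and tends to $0$ as the bid falls to $P(0)$. Hence some $\tilde b<A$ yields a solution $\tilde{\mathbf x}$ with $\tilde x_i=x_i$. Suppose that $\tilde y\ge y$. We claim that $\mathbf x$ is also optimal under $\tilde b$.

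For finite $\alpha$, let $F$ and $\tilde F$ be the original and the new objective. Concavity of $\varphi$ gives

$$\tilde F(\mathbf x)-\tilde F(\tilde{\mathbf x})\ge F(\mathbf x)-F(\tilde{\mathbf x})\ge0.$$

For $\alpha=\infty$, the new value at $\mathbf x$ is $x_i(\tilde b-P(y))$, which is at least the optimal value $x_i(\tilde b-P(\tilde y))$. This proves the claim.

By uniqueness, $\tilde{\mathbf x}=\mathbf x$. But in (7), the allocation and the other users' bids determine $\theta_i$, $m_i$ and $\hat s_i$. This contradicts $\tilde b<A$. ∎

For $\alpha\ge1$, *every internal equilibrium has $S=I$.* A served user outside $I$ has negative surplus and would rather bid zero. An unserved user in $I$ can make a flat bid $b$ just above $P(0)$. It then receives a small positive amount at a price below $b$, which gives it positive surplus.

### B. Proof of Theorem 1 when $\alpha=1$

(a) The case $n=0$ is trivial. If $n=1$, the user obtains its best outcome $q_i$ with the flat bid $U_i'(q_i)$. Let $n\ge2$. By Lemma 8 all admitted equilibrium bids are flat. Then (7) gives every user in $I$ the same amount $q$, where

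$$qP'(nq)\sum_{k\in I}\frac1{b_k-P(nq)}=1. \tag{9}$$

This $q$ is continuous and strictly increasing in each $b_k$, and tends to $0$ as $b_k\downarrow P(0)$.

User $i$ earns $\pi_i(q)$, which is strictly concave. Any user can lower $q$, so $q\le\min_iq_i$. If the inequality were strict, any user below the cap would raise its bid. All bids would then equal $B$, and (9) would give

$$B=P(nq)+nqP'(nq)<U_i'(q)\le B,$$

which is impossible. So $q=\min_iq_i$. The inequalities $\pi_i'(q)\ge0$ say that $\delta_i\ge yP'(y)$, whence $\Gamma\ge n$.

For existence, let $i$ have the smallest $q_i$. Let the other users in $I$ make the flat bid $B$, and let the rest bid zero. The flat bid $b_i=B$ gives $q\ge q_i$, because $B\ge U_i'(q_i)=P(nq_i)+nq_iP'(nq_i)$. So some flat bid $b_i\le B$ gives $q=q_i$.

By Lemma 8 only flat deviations need checking. User $i$ is at the peak of $\pi_i$. The other users in $I$ can only lower $q$, away from their peaks. Withdrawing yields zero, and users outside $I$ cannot earn more than zero.

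(b) By (a), served users have positive markdowns, so $Y\le Y^\circ$. Thus $P(0)\le p^\circ$, every user is in $I$, and (a) becomes (4).

To solve (4) we use the method of [13]. For fixed $Y$, let $y_j(Y)$ be the positive root of (4), or zero if there is none. It is continuous and nonincreasing, so $\sum_jy_j(Y)=Y$ has exactly one solution. At that solution the served users again have positive markdowns. Hence $Y\le Y^\circ$, and so every $y_j>0$. Part (a) supplies equilibrium bids for each aggregator. ∎

### C. Proof of Theorem 2 when $\alpha>1$

Let $n>n_\alpha$ bids be admitted, so that $n\ge2$. If one of them is not flat, apply Lemma 8. Otherwise choose $i$ with $\theta_i\le1/n$. Since $\rho<0$, Lemma 7 gives

$$D_i\le\theta_i+2\rho(1-\theta_i)\le\frac{1+2\rho(n-1)}{n}<0.$$

A slightly lower flat bid therefore gives user $i$ more energy, and Lemma 8 applies again. The last claim follows from $S=I$. ∎

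### D. Proof of Theorem 3 and Corollary 4 when $\alpha<1$

*1) Part (a) for $\alpha=0$.* The aggregator maximizes $\sum_kV_k(x_k)-yP(y)$. Served users have $V_k'(x_k)=R(y):=P(y)+yP'(y)$, so the surplus constraints hold automatically.

Let $y(\xi)$ be the optimal total when $x_i$ is held at $\xi$. The other users' best total reported utility is concave in their total consumption, and $yP(y)$ is strictly convex. Hence $y(\xi)$ is unique and nondecreasing, and $y(\xi)-\xi$ is nonincreasing.

A bid with $a>0$ and $b=2a\xi+R(y(\xi))$ gives user $i$ exactly $\xi$, with total $y(\xi)$. If some user is served, then $R(y)<B$, so this bid is allowed for small $a$ and $\xi$ near $x_i$. The same holds if nobody is served and $\delta_i>0$. Thus $x_i$ locally maximizes $U_i(\xi)-\xi P(y(\xi))$. Raising $\xi$ gives $\delta_i\le x_iP'(y)$, and lowering it gives $\delta_i\ge0$ on $S$. Summing proves (5).

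*2) Part (a) for $1/2\le\alpha<1$.*

*Step 1: unserved users.* Suppose $k\notin S$ has $\delta_k>0$. Let it bid $b=U_k'(0)$ with $a\to\infty$. Its consumption and reported surplus tend to zero, so any limit of solutions solves the problem without $k$. The unique solution of that problem is $\mathbf x$. For large $a$, user $k$ is therefore served, by Lemma 6(a), and earns a positive surplus. Hence $\delta_k\le0$, and we may assume $S\ne\emptyset$.

We next show that $b_k<P(y)$ off $S$. Suppose $b_k=P(y)$. Take $\varepsilon$ from a served user and give $\nu\varepsilon$ to user $k$. For small $\nu$ and $\varepsilon$ we get $\ell_k\ge P'(y)\varepsilon/2$. As $\alpha\ge1/2$, user $k$ adds at least $\varepsilon\sqrt{\nu P'(y)/2}$ to the objective. By stationarity the others lose $\lambda\nu\varepsilon+O(\varepsilon^2)$. For small $\nu$ this contradicts optimality.

*Step 2: served users.* By Step 1 and Lemma 6(a), a small change in the bid of $i\in S$ leaves $S$ unchanged. The Hessian $-Q$ is negative definite, so the solution is a continuously differentiable function of $(a_i,b_i)$. If $|S|=1$, the user can move $x_i=y$ in either direction, so $\delta_i=yP'(y)$.

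Let $|S|\ge2$. At fixed $\mathbf x$, the bid enters the stationarity equations only through $u=P'(y)w_ix_i$ and $v=w_im_i$. The map $(a_i,b_i)\mapsto(\ell_i,m_i)\mapsto(u,v)$ has a nonsingular Jacobian. Moreover $d\mathbf x=Q^{-1}(\mathbf e_i\,dv-\mathbf 1\,du)$, so

$$\begin{pmatrix}dx_i\\dy\end{pmatrix}=[\mathbf e_i\ \ \mathbf 1]^{\top}Q^{-1}[\mathbf e_i\ \ \mathbf 1]\begin{pmatrix}dv\\-du\end{pmatrix}.$$

This matrix is positive definite because $\mathbf e_i$ and $\mathbf 1$ are independent. If $a_i>0$, the user could therefore keep $x_i$ and lower $y$. So all bids on $S$ are flat.

By (8), the first-order condition in $b_i$ is

$$\delta_i=P'(y)\,\frac{\rho x_i+(1-\rho)\theta_iy}{D_i}. \tag{10}$$

Here $0<\rho\le1$ and $D_i\ge\min\{1,2\rho\}=1/\kappa_\alpha$. The numerators are positive and sum to $y$, which proves (5).

*3) Part (b).* Fix an aggregator, and let its users with $x_k=0$ bid zero. For large $T$, choose the other bids so that $\hat s_k=T$ and $m_k=yP'(y)$ at $\mathbf x$. By (1) this determines the bids and gives $a_k>0$. Then $\mathbf x$ maximizes $\sum_k\hat s_k$ and equalizes the $\hat s_k$, so it solves (2) by Jensen's inequality. At allocations $\tilde{\mathbf x}$ in any bounded set,

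$$\hat s_k=Tf_k(\tilde x_k)+O(1),\qquad f_k(\xi)=1-(1-\xi/x_k)^2.$$

Let user $i$ deviate, and let $\tilde{\mathbf x}$ be a solution that gives it positive true surplus. Then $P(\tilde y)<U_i'(0)$, so $\tilde{\mathbf x}$ is bounded independently of $T$ and of the deviation.

Compare $\tilde{\mathbf x}$ with the following allocation. Return each of the $n$ other admitted users to $x_k$. Leave user $i$ at $\tilde x_i$, or drop it if its reported surplus would become negative. That surplus falls by at most $O(1)$, and so does its term in the objective, since $\varphi$ is subadditive. Optimality of $\tilde{\mathbf x}$, after division by $T^{1-\alpha}$, gives

$$\sum_{k\ne i}\big(f_k(\tilde x_k)+o(1)\big)^{1-\alpha}\ge n-o(1).$$

Thus $\tilde x_k\to x_k$ for $k\neq i$ as $T\to\infty$, uniformly over deviations. User $i$ therefore earns at most its Cournot best-response surplus plus $o(1)$.

*4) Part (c).* Fix an aggregator with $N$ users, and use the flat bids $b_k=P(y)+cNx_k$. By Cauchy–Schwarz, the best split of a total $t$ is proportional to $(b_k-P(t))_+$. Its value is an increasing function of

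$$\sum_kt\,(Nx_k+y-t)_+.$$

For $t\le y+Nx_{\min}$ this equals $Nt(2y-t)$. Beyond that point every term is nonincreasing, because $x_{\max}\le3x_{\min}$ gives $y+Nx_{\min}\ge(y+Nx_{\max})/2$. So $\mathbf x$ is the unique solution.

After a deviation by user $i$, (7) and $m_k\le\ell_k$ give $\theta_k\le c/\lambda^2$, with equality for flat bids. Served users with flat bids thus have $\theta_k\ge1/N$. Hence every $k\ne i$, served or not, receives

$$\tilde x_k\ge\frac{b_k-P(\tilde y)}{cN}=x_k-\frac{\tilde y-y}{N}.$$

Summing gives $\tilde y-y\ge\gamma(\tilde x_i-x_i)$, where $\gamma=N/(2N-1)$. The deviator earns at most $U_i(\xi)-\xi\big(P(y)+c\gamma(\xi-x_i)\big)$ at $\xi=\tilde x_i$. This concave function is maximized at $\xi=x_i$. ∎

*5) Corollary 4.* By part (a), $Y\le Y^\circ$. The gradient of $W$ at $\mathbf x$ is the vector of markdowns. Optimality of $\mathbf x^\circ$, concavity and (5) give

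$$\frac c2(Y^\circ-Y)^2\le W(\mathbf x^\circ)-W(\mathbf x)\le\sum_i\delta_i(x_i^\circ-x_i)\le\sum_{i:\,x_i>0}\delta_ix_i^\circ\le\kappa\omega c(Y^\circ)^2.$$

Finally, $W(\mathbf x^\circ)\ge c(Y^\circ)^2/2$, because $U_i(x_i^\circ)\ge p^\circ x_i^\circ$. ∎

### E. Proof of Theorem 5 for Identical Users

(a) Consumption is positive, since otherwise a small flat bid would be profitable. Under equal bids all users are served. They receive equal amounts, because $m_k/\hat s_k^\alpha$ is strictly decreasing in $x_k$ at a fixed price while $m_k>0$. The common amount maximizes the strictly concave function $q(b-aq-P(Nq))$. So the solution of (2) is unique.

For $\alpha=1$, apply Theorem 1(a). For $\alpha<1$, the Hessian at the solution is invariant under permutations, so it suffices to examine $\mathbf 1$ and $\mathbf 1^\perp$. Along $\mathbf 1$ it is negative by the strict concavity just noted. On $\mathbf 1^\perp$ the price is fixed and the eigenvalue is $\varphi''m^2-2a\varphi'<0$.

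Step 2 above therefore yields flat bids and (10) for every $0<\alpha<1$. With $\theta_i=1/N$ and $E_i=0$, we get $\delta_i=c\gamma q$, which is (6).

(b) Let everyone make the flat bid $c(M+1)Nq_\alpha$. As in (a), the unique solution of (2) gives each user $q_\alpha$. Let $P^*$ be the resulting price. Put $\nu=\mu/(2c)$, with $\mu=0$ when no curvature is assumed. Rescale energy and money so that $Nq_\alpha=1$ and $c=1$. Then

$$P(y)=P^*+y-1,\qquad b=P^*+1,\qquad U'(1/N)=P^*+\gamma/N.$$

Each user earns a positive surplus, so we need only consider a deviation that gives the deviator some $x>0$, with total $y$. By concavity of $U(x)+\nu x^2$, the deviation is unprofitable if

$$x(y-1)+\nu\Big(x-\frac1N\Big)^2\ge\frac\gamma N\Big(x-\frac1N\Big). \tag{11}$$

If $y\ge2$, this holds because $\gamma\le N$. Otherwise the $n=N-1$ other users are served. Each has $m_k=2-y$ and consumes the same amount $tx$, for some $t>0$.

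If $\alpha=1$, then (7) and $m_i\le\ell_i$ give $t\ge1$. So $y\ge Nx$, and (11) follows from $N(x-1/N)^2\ge0$.

Let $\alpha<1$ and $\beta=\alpha/(1-\alpha)$. Now (7) and $m_i\le\ell_i$ give $m_i\ge(2-y)t^{-\beta}$. Together with $\sum_k\theta_k=1$ and $y=x(1+nt)$, this yields

$$2\le x(1+2nt+t^\beta).$$

For fixed $x<2$, the left side of (11) increases with $t$. We may therefore lower $t$ until equality holds in the last display. Put

$$\tau=t-1,\qquad h=t^\beta-1-\beta\tau,\qquad \Delta=\frac1x-N=n\tau+\frac{t^\beta-1}2.$$

Dividing (11) by $x^2$ turns it into

$$n\tau-\Big(1-\frac\gamma N\Big)\Delta+(\gamma+\nu)\frac{\Delta^2}{N^2}\ge0.$$

Since $\gamma/N=\beta/(\beta+2n)$ and $2\Delta=(\beta+2n)\tau+h$, this is equivalent to

$$\Big(1+\frac\nu\gamma\Big)\beta\Delta^2\ge Nnh. \tag{12}$$

*Case 1: $\alpha\le1/2$.* Here $\beta\le1$, so $h\le0$.

*Case 2: $1/2<\alpha\le2/3$.* Here $1<\beta\le2$. The weighted AM–GM inequality gives $t^\beta\le(2-\beta)t+(\beta-1)t^2$, that is, $h\le(\beta-1)\tau^2$. Also $\tau(t^\beta-1)\ge\tau^2$, so $\Delta^2\ge Nn\tau^2$. These imply (12).

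*Case 3: $2/3<\alpha<1$.* Convexity gives $t^{1-\beta}\ge1-(\beta-1)\tau$, which rearranges to $h\le(\beta-1)\tau(t^\beta-1)$. By AM–GM, $\Delta^2\ge2n\tau(t^\beta-1)$. Hence $Nnh\le N\beta\Delta^2/2$, and (12) holds because $\nu/\gamma\ge N/2$.

(c) As $\alpha$ increases to $1$, $\gamma$ increases strictly to $N$, and $q_\alpha$ decreases strictly. The surplus $U(q)-cMNq^2$ is strictly concave, and its derivative at $q_\alpha$ is $c(\gamma-MN)q_\alpha\le0$. So it increases strictly with $\alpha$. At $\alpha=2/3$ we have $\gamma=1$, and (6) is the Cournot condition for individual users. At $\alpha=1$ we have $\gamma=N$, and (6) is the condition for fully informed aggregators.

(d) The hypothesis says that $N>n_\alpha$. Consider a market equilibrium. If $Y=0$, then $U'(0)>P(0)$ for every aggregator. Otherwise some user is served and has nonnegative surplus, so $U'(0)\ge P(y)>P(0)$ for its aggregator. In both cases some aggregator has $|I|=N$, contradicting Theorem 2. ∎

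## IV. Numerical Results

We evaluate (6) at the scale used in [1]. There are two aggregators with $100$ users each, and $c=0.001$. Every user has the mean small-user utility of [1], namely $U(x)=5x-0.5x^2$. Theorem 5(b), with $\mu=1$, guarantees an equilibrium in each row of the table. The last column gives the gain over trading alone, as a fraction of the gain that fully informed aggregators deliver.

| $\alpha$ | Effective size $\Gamma$ | Consumption | Surplus | Gain retained |
|---|---|---|---|---|
| 1/2 | 0.50 | 4.165 | 8.682 | −0.7% |
| 2/3 | 1 | 4.163 | 8.683 | 0% |
| 0.9 | 4.35 | 4.152 | 8.693 | 4.9% |
| 0.95 | 8.76 | 4.136 | 8.705 | 11.2% |
| 1 | 100 | 3.846 | 8.876 | 100% |

Lowering $\alpha$ from $1$ to $0.95$ removes almost nine tenths of the gain from aggregation. Raising it above $198/197\approx1.005$ removes every equilibrium. With full information, all values of $\alpha$ would give the last row.

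## V. Conclusion and Future Work

When users supply their own utilities, $\alpha$ determines who pays for restraining the purchase. For identical users at a linear price and $0<\alpha\le1$, only proportional fairness retains the whole gain from aggregation in symmetric equilibrium, and any $\alpha<2/3$ is worse than having no aggregator. For heterogeneous users proportional fairness still preserves market power, but it holds every served user to the amount preferred by the one who wants least.

Tied equilibria, and the bound (5) for heterogeneous users with $0<\alpha<1/2$, remain open. It would also be useful to know whether weights based on verifiable data, such as past consumption, can relax the equal split at $\alpha=1$ without creating new incentives to misreport.
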